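\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\renewcommand{\d}{\,\mathrm{d}}
\allowdisplaybreaks

\title[Hamilton-Jacobi equations with Barron data]{One hidden layer suffices for the viscous Hamilton-Jacobi equation with Barron data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the solution of $u_t-\nu\Delta u+|\nabla u|^2=0$ with initial condition in ReLU Barron space is a Barron function on every Euclidean ball, jointly in $x$ and $\sqrt t$ and up to the initial time. The previously known representation requires three hidden layers and bounded data. If the data have Barron seminorm $M$, the seminorm of the solution on a ball of radius $R$ is at most $CM\exp(CM^2R^2/\nu^2)$, at all times and in all dimensions. A counterexample shows that the exponent is optimal up to the value of $C$, and that no dimension-independent bound holds on the cube $[-1,1]^d$ or on the whole space.
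\end{abstract}

\maketitle

\section{Introduction}

Hamilton-Jacobi equations were among the first nonlinear PDEs to be solved by neural networks in a hundred dimensions \cite{HJE}. Classical smoothness cannot account for such results, since the approximation rates which it guarantees deteriorate with the dimension. A regularity theory for this purpose has to be set in function spaces attached to the networks themselves: Barron space $\B$ for one hidden layer \cite{Bach,EMW}, and the tree-like spaces $\W^L$ for $L$ hidden layers \cite{EWdeep}.

E and Wojtowytsch \cite{EW} proposed such a theory and asked whether the solution of a PDE needs a deeper network than its data. For the screened Poisson and heat equations, they showed that it does not. Their nonlinear example is the viscous Hamilton-Jacobi equation
\begin{equation}\label{eq HJ}
u_t-\nu\Delta u+|\nabla u|^2=0\quad\text{in }(0,\infty)\times\R^d,\qquad u(0,\cdot)=u_0,
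\end{equation}
with $\nu=1$. If $u_0$ is a bounded Barron function, then by \cite[Section 2.4]{EW} the solution lies in $\W^3$ as a function of $(\sqrt t,x)$, with norm controlled by $\exp(\sup u_0-\inf u_0)\,\|u_0\|_\B$. The exponential and the logarithm in the Cole-Hopf formula each take up one additional layer.

We show that on Euclidean balls both additional layers can be removed, with no dependence on the dimension and for arbitrary Barron data. We also determine the cost. If $u_0$ has Barron seminorm $M$ and the ball has radius $R$, then for large $MR/\nu$ the seminorm grows in the worst case by a factor
\[
\exp\big(\Theta(M^2R^2/\nu^2)\big).
\]
The restriction to balls cannot be dropped. On the cube $[-1,1]^d$, the Barron seminorm of the solution can be exponentially large in $d$ while its $\W^3$-norm stays bounded.

The rest of this introduction discusses related results and collects the facts about function spaces which we need. Section \ref{section balls} contains the regularity theorem (Theorem \ref{theorem main}). Section \ref{section domain} contains the counterexample (Theorem \ref{theorem cube}) and the matching lower bound. Two calculations are deferred to the appendix.

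\subsection{Previous work}

Most Barron regularity results after \cite{EW} concern linear equations, often in the smaller spectral Barron spaces. See \cite{CLL,CHYZ} for elliptic equations, \cite{Choi,CLT} for parabolic equations, and \cite{Woj} for boundary value problems in ReLU Barron space.

For nonlinear equations, there are approximation results by deep networks \cite{HJKN} and by functions whose spectral Barron norm is allowed to grow with the accuracy \cite{MLLR}. The Cole-Hopf formula with Barron data also appears in the approximation of score functions in diffusion models \cite{ColeLu}. Apart from \cite{EW}, the results closest to ours concern Hamilton-Jacobi-Bellman equations in spectral Barron spaces. Feng and Lu \cite{FengLu} treat the stationary equation when the discount factor is large compared to the data. Ji and Wang \cite{JiWang} treat the parabolic equation on a time horizon which is short in terms of the data. They obtain spatial Barron regularity and space-time approximation, but not joint Barron regularity. Both works allow variable coefficients and running costs, which we do not.

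For the model equation \eqref{eq HJ}, we go beyond these results in the following ways.
\begin{enumerate}
\item The solution is represented exactly with one hidden layer, rather than three.
\item The data may be large, unbounded and non-differentiable, and the time horizon is arbitrary. All constants are independent of the dimension.
\item The representation is joint in $(\sqrt t,x)$ and includes $t=0$.
\item The growth of the estimate is matched by a lower bound.
\end{enumerate}

Several classical ideas enter the proofs. Taking a logarithm in a Fourier algebra by localization goes back to Wiener's lemma \cite{Wiener}. That lemma by itself gives no control of norms \cite{Nikolski}, so the main task is to localize at a cost independent of $d$. We localize in finitely many directions and use a power series in the others. Splittings of this kind are familiar from parametric PDEs \cite{CDS}, and one is used for Barron regularity of solution operators in \cite{CGHL}. The lower bound is a correlation argument in the tradition of \cite{Hajnal}, combined with band-limited interpolation as in \cite{Ingham}. Depth separation for specially constructed functions is well known \cite{ES,LGMRA,Parkinson}. Here the separating function has to be produced by the equation.

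\subsection{A brief review of Barron spaces and Fourier algebras}

Let $\sigma(y)=\max\{y,0\}$. Norms of vectors are Euclidean, and $B_R$ is the closed ball of radius $R$ about the origin. The letters $C,c$ denote positive \emph{absolute} constants in estimates, and may change from line to line.

For $\Omega\subseteq\R^k$ and $f:\Omega\to\R$, the Barron seminorm $[f]_{\B(\Omega)}$ is the infimum of the total variation of all signed measures $\mu$ for which
\begin{equation}\label{eq barron}
f(x)=\mathrm{const}+\int_{S^{k-1}\times\R}\big(\sigma(w\cdot x+b)-\sigma(b)\big)\d\mu(w,b)\qquad\text{for all }x\in\Omega.
\end{equation}
The norm $\|f\|_\B$ of \cite{EW} charges a neuron $a\,\sigma(w\cdot x+b)$ with $|a|(|w|+|b|)$, so it dominates $[f]_{\B(\R^k)}$. Conversely, if $0\in\Omega\subseteq B_r$, we may truncate $b$ to $[-r,r]$ in \eqref{eq barron}. The norm of \cite{EW} on $\Omega$ is therefore at most $|f(0)|+(1+2r)[f]_{\B(\Omega)}$. We write $\|T\|$ for the Lipschitz constant of an affine map $T$.

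\begin{enumerate}[label=(B\arabic*)]
\item\label{B affine} If $T$ is affine, then $[f\circ T]_{\B(\Omega)}\le\|T\|\,[f]_{\B(T\Omega)}$.
\item\label{B radon} If $G$ is a Schwartz function on $\R^3$, then $[G]_{\B(\R^3)}\le C\|\Delta^2G\|_{L^1}$ and $\|G\|_\B<\infty$.
\end{enumerate}
The second fact is from \cite{OWSS}. It follows from the Radon inversion formula $G(z)=-\frac1{8\pi^2}\int_{S^2}(\partial_r^2\mathcal RG)(w,w\cdot z)\d w$, the identity $\partial_r^4\mathcal RG=\mathcal R\Delta^2G$, and the formula
\begin{equation}\label{eq 1d}
g(y)=\int_\R g''(r)\,\sigma(y-r)\d r
\end{equation}
for Schwartz functions $g$ on $\R$.

Barron space is not closed under multiplication, so we form products in a different space. For $h>0$, let $A_h(\Omega)$ be the space of complex functions with finite norm
\[
\|f\|_{A_h(\Omega)}=\inf\left\{\int(1+h|\xi|)^4\d|\mu|(\xi)\;:\;f(x)=\int e^{i\xi\cdot x}\d\mu(\xi)\text{ for all }x\in\Omega\right\}.
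\]
\begin{enumerate}[label=(A\arabic*)]
\item\label{A algebra} $A_h(\Omega)$ is a Banach algebra with $\|1\|=1$, and its norm dominates the supremum norm.
\item\label{A affine} If $T$ is affine and $h\|T\|\le h'$, then $\|f\circ T\|_{A_h(\Omega)}\le\|f\|_{A_{h'}(T\Omega)}$.
\item\label{A 1d} $\|g\|_{A_h(\R)}\le C\big(\|g\|_{H^1}+h^4\|g^{(4)}\|_{H^1}\big)$. In particular, smooth functions on a compact interval lie in $A_1$.
\item\label{A barron} If $\Omega\subseteq B_r$, $h\le1$ and $f$ is real, then $[f]_{\B(\Omega)}\le C(1+r)\,h^{-2}\|f\|_{A_h(\Omega)}$.
\end{enumerate}
Here \ref{A algebra} holds because the weight is submultiplicative, and \ref{A 1d} because $\|\hat g\|_{L^1}\le C\|g\|_{H^1}$. For \ref{A barron}, Taylor's formula on $[-r,r]$ shows that $\cos(\xi\cdot x+b)$ has seminorm at most $|\xi|+2r|\xi|^2$.

Finally, let $\Omega$ be bounded. The unit balls of $[\cdot]_{\B(\Omega)}$ and $\|\cdot\|_{A_h(\Omega)}$ are convex, and they are closed in the topology of pointwise convergence by weak-$*$ compactness of the representing measures. By the Hahn-Banach theorem, both functionals are suprema of moduli of finite linear combinations of point evaluations. Hence both are lower semicontinuous under pointwise convergence and satisfy Minkowski's inequality for pointwise defined sums and integrals. We use this without further comment.

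\section{Barron regularity on balls}\label{section balls}

\subsection{The main estimate}

Throughout, $Z$ is a standard Gaussian vector in $\R^d$ and $\zeta$ is a standard Gaussian in $\R$. For Lipschitz data, the solution of \eqref{eq HJ} is given by the Cole-Hopf formula
\begin{equation}\label{eq cole hopf}
u(t,x)=U\big(\sqrt{2\nu t},x\big),\qquad U(s,x)=-\nu\log\E\exp\big(-u_0(x+sZ)/\nu\big).
\end{equation}

\begin{theorem}\label{theorem main}
There is an absolute constant $C$ with the following property. Let $d\ge1$, let $\nu,R,S>0$, and assume that $M=[u_0]_{\B(\R^d)}<\infty$. Then
\begin{align}
\sup_{t\ge0}\;[u(t,\cdot)]_{\B(B_R)}&\le CM\exp\left(C\,\frac{M^2R^2}{\nu^2}\right),\label{eq fixed time}\\
[U]_{\B([0,S]\times B_R)}&\le CM\left(1+\frac SR\right)^C\exp\left(C\,\frac{M^2R^2}{\nu^2}\right).\label{eq space time}
\end{align}
\end{theorem}

Since $[u_0]_{\B(\R^d)}$ is translation invariant, the same bounds hold on balls with any centre.

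The function $\nu^{-1}U(Rs,Rx)$ is given by \eqref{eq cole hopf} with viscosity $1$ and data $\nu^{-1}u_0(R\,\cdot)$, whose seminorm is $MR/\nu$. We therefore assume $\nu=R=1$ for the proof. After subtracting a constant, we fix a representation
\begin{equation}\label{eq data}
u_0(x)=M\int\epsilon(\omega)\big(\sigma(w\cdot x+b)-\sigma(b)\big)\d\rho(\omega),\qquad\omega=(w,b)\in S^{d-1}\times\R,
\end{equation}
with a probability measure $\rho$ and signs $\epsilon(\omega)=\pm1$. It suffices to prove the estimates with $M$ equal to the mass of this representation.

We first treat short times by a cumulant expansion. At a later time, $e^{-U}$ is an average of translates of $e^{-U}$ at a short time. We take the logarithm of this average with the help of a partition of unity adapted to $\rho$.

\subsection{Short times}

Let $0<h\le\frac14$, $L=\log(1/h)$ and $\Omega_h=[h,4h]\times B_1$. Starting from $\sigma(y)=\frac y2+\frac1{2\pi}\int_\R\frac{1-\cos\tau y}{\tau^2}\d\tau$, we split the activation at frequency $1/h$ as $\sigma=\sigma^\flat+\sigma^\sharp$, where
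\begin{equation}\label{eq split}
\sigma^\sharp(y)=-\frac1{2\pi}\int_{|\tau|>1/h}\frac{e^{i\tau y}}{\tau^2}\d\tau,\qquad H(y):=(\sigma^\flat)'(y)=\frac12+\frac1\pi\int_0^{1/h}\frac{\sin\tau y}{\tau}\d\tau.
\end{equation}
Then $|H^{(j)}|\le Ch^{-j}$ for $0\le j\le4$. Define
\[
u_0^\flat(x)=M\int\epsilon(\omega)\big(\sigma^\flat(w\cdot x+b)-\sigma(b)\big)\d\rho(\omega),\qquad D(s,x)=u_0(x+sZ)-u_0^\flat(x).
\]
The function $u_0^\flat$ is $CM$-Lipschitz.

\begin{lemma}\label{lemma moments}
There is an absolute constant $C_1$ such that, with $\eta=C_1MhL$,
\[
\|\E[D^n]\|_{A_h(\Omega_h)}\le n!\,\eta^n\qquad\text{for all }n\ge1.
\]
\end{lemma}

The proof, by Gaussian integration by parts, is in the appendix. We now write
\[
U=U_1-\tfrac12U_2+U_3,\qquad U_1(s,x)=\E\,u_0(x+sZ),\qquad U_2(s,x)=\operatorname{Var}u_0(x+sZ).
\]
These three functions do not depend on $h$, and $U_2=U_3=0$ at $s=0$.

\begin{lemma}\label{lemma short}
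If $\eta\le\frac14$, then $\|U-u_0^\flat\|_{A_h(\Omega_h)}\le2\eta$ and $\|U_3\|_{A_h(\Omega_h)}\le C\eta^3$.
\end{lemma}

\begin{proof}
We have $U-u_0^\flat=-\log(1+G)$, where
\[
G=\E e^{-D}-1=\sum_{n\ge1}\frac{(-1)^n}{n!}\,\E[D^n].
\]
The expansion is justified since $|D|\le M(s|Z|+h)$. Lemma \ref{lemma moments} gives $\|G\|\le\eta/(1-\eta)\le\frac13$. Thus the logarithmic series converges in $A_h(\Omega_h)$, and its sum has norm at most $\|G\|/(1-\|G\|)\le2\eta$. Up to an error of norm $C\eta^3$, we have
\[
-\log(1+G)=\E D-\tfrac12\E[D^2]+\tfrac12(\E D)^2=U_1-u_0^\flat-\tfrac12U_2.\qedhere
\]
\end{proof}

Passing from $A_h$ to Barron space costs a factor $h^{-2}$. For $U_3$, the result is still summable over dyadic values of $h$. The variance needs a finer estimate, which is also proved in the appendix. Fix $\chi\in C_c^\infty((1,4))$ with $\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$.

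\begin{lemma}\label{lemma variance}
For all $S>0$ we have $[\chi(s/h)\,U_2]_{\B([0,S]\times B_1)}\le CM^2hL^2$.
\end{lemma}

\subsection{A partition of unity adapted to the data}

The number of balls of a small radius $\delta$ needed to cover $B_1$ is exponential in $d$. However, we only need $w\cdot x$ to be localized to scale $\delta$ on average over $w$. For $a\in\R^d$, put
\[
q_{w,a}(x)=1+\delta^{-2}\big(w\cdot(x-a)\big)^2.
\]

\begin{lemma}\label{lemma partition}
There is an absolute constant $K$ with the following property. For $0<h\le\delta\le1$, there are a measure $\lambda$ on $B_2$ of mass at most $e^{C/\delta^2}$ and functions $\psi_a$, jointly continuous in $(a,x)$, such that $\int\psi_a\d\lambda(a)=1$ on $B_1$ and
\begin{equation}\label{eq partition}
\int\Big\|\psi_a\prod_{i=1}^nq_{w_i,a}\Big\|_{A_h(B_1)}\d\rho^{\otimes n}(\omega_1,\dots,\omega_n)\le K^n\,e^{C/\delta^2}
\end{equation}
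for all $a\in\operatorname{supp}\lambda$ and $n\ge0$.
\end{lemma}

What matters is that $K$ does not depend on $\delta$. The factor $e^{C/\delta^2}$ is paid only once, however long the product is.

\begin{proof}
\emph{Step 1. The partition.} The matrix $\int ww^T\d\rho$ has eigenvalues $\alpha_j\ge0$ with sum $1$. Let $T$ be the symmetric matrix with the same eigenvectors and eigenvalues $\max\{1,\sqrt{\alpha_j}/\delta\}$. Let $\mathcal V$ be the span of the eigenvectors with $\alpha_j>\delta^2$, and let $P$ be the orthogonal projection onto $\mathcal V$. Then
\[
m:=\dim\mathcal V\le\delta^{-2},\qquad\|T\|\le\delta^{-1},\qquad\det T=\prod_{\alpha_j>\delta^2}(\alpha_j/\delta^2)^{1/2}\le e^{1/(2\delta^2)}.
\]
If $m=0$, let $\lambda$ be the unit mass at $0$ and $\psi_0=1$.

Otherwise, let $\kappa_m$ be the volume of the unit ball in $\mathcal V\cong\R^m$. Let $\varphi_0$ be the uniform probability density on the ball of radius $1/3$. Let $\varphi_1$ be the $m$-fold tensor product of a fixed smooth probability density supported in $[-1,1]$, rescaled to $[-\frac1{3\sqrt m},\frac1{3\sqrt m}]$. Considering the largest coordinate of $\xi$, we find $|\hat\varphi_1(\xi)|\le Cm^4(1+|\xi|)^{-4}$. The density $\varphi=\varphi_0*\varphi_0*\varphi_1$ is supported in the unit ball, and by Plancherel's theorem
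\[
\kappa_m\|\varphi\|_{A_1(\mathcal V)}\le Cm^4\kappa_m\|\varphi_0\|_{L^2}^2=Cm^43^m\le e^{C/\delta^2}.
\]
For $a\in\mathcal V\cap B_2$, set
\[
\psi_a(x)=\kappa_m\,\varphi\big(PT(x-a)\big),\qquad\mathrm d\lambda(a)=\kappa_m^{-1}\det T\d a.
\]
The mass of $\lambda$ is $2^m\det T\le e^{C/\delta^2}$. If $x\in B_1$, $a\in\mathcal V$ and $\varphi(PT(x-a))\ne0$, then $|Px-a|\le1$, so $a\in B_2$. Hence $\int\psi_a\d\lambda=1$ on $B_1$.

\emph{Step 2. Change of variables.} Let $z=T(x-a)$. If $x\in B_1$ and $\psi_a(x)\ne0$, then $|Pz|\le1$ and $(I-P)z=(I-P)x$, so $z\in B_2$. Moreover, $q_{w,a}(x)=1+(v\cdot z)^2$ with $v=\delta^{-1}T^{-1}w$. As $h\|T\|\le1$, properties \ref{A algebra} and \ref{A affine} give
\begin{equation}\label{eq reduce}
\Big\|\psi_a\prod_{i=1}^nq_{w_i,a}\Big\|_{A_h(B_1)}\le e^{C/\delta^2}\Big\|\prod_{i=1}^n\big(1+(v_i\cdot z)^2\big)\Big\|_{A_1(B_2)}.
\end{equation}
The matrix $\Gamma=\int vv^T\d\rho$ has eigenvalues $\gamma_j=\min\{1,\alpha_j/\delta^2\}$. They lie in $[0,1]$ and have sum at most $\delta^{-2}$.

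\emph{Step 3. Products of linear forms.} Let $G$ be a standard complex Gaussian vector in $\mathbb C^l$, normalized by $\E|G_j|^2=1$. Every homogeneous polynomial $f$ of degree $j$ satisfies the reproducing formula \cite{Bargmann}
\begin{equation}\label{eq reproducing}
f(z)=\frac1{j!}\,\E\big[f(G)\,(\overline G\cdot z)^j\big],
\end{equation}
as one checks on monomials. Here the dot denotes the bilinear product.

Let $p(z)=\prod_{i=1}^k(v_i\cdot z)$ with $k\ge1$, and let $\|p\|_\infty$ be its supremum on the complex unit ball. We apply \eqref{eq reproducing} to $p^2$ on the span of $v_1,\dots,v_k$, which has dimension $l\le k$. By \ref{A affine} and \ref{A 1d}, $\|\overline G\cdot z\|_{A_1(B_2)}\le C|G|$. Thus
\[
\|p^2\|_{A_1(B_2)}\le C^{2k}\|p\|_\infty^2\,\frac{\E|G|^{4k}}{(2k)!}=C^{2k}\binom{l+2k-1}{2k}\|p\|_\infty^2\le(8C^2)^k\|p\|_\infty^2.
\]
Next we apply \eqref{eq reproducing} to $p$ on $\mathbb C^d$. Since $\E|\overline G\cdot z|^{2k}=k!\,|z|^{2k}$, the Cauchy-Schwarz inequality gives $\|p\|_\infty^2\le\E|p(G)|^2/k!$. The $v_i$ are independent under $\rho^{\otimes k}$, so
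\[
\int\|p\|_\infty^2\d\rho^{\otimes k}\le\frac{\E\big[(\overline G\cdot\Gamma G)^k\big]}{k!}\le2^k\,\E e^{\overline G\cdot\Gamma G/2}=2^k\prod_j\frac1{1-\gamma_j/2}\le2^ke^{1/\delta^2}.
\]
Altogether $\int\|p^2\|_{A_1(B_2)}\d\rho^{\otimes k}\le C^ke^{1/\delta^2}$. Expanding the product on the right of \eqref{eq reduce} yields \eqref{eq partition} with $K=1+C$.
\end{proof}

\subsection{Arbitrary times}

For $\tau\ge0$, define $V_\tau(r,x)=U(\sqrt{\tau+r^2},x)$.

\begin{lemma}\label{lemma long}
There is an absolute constant $c_0\in(0,\frac14]$ such that, whenever $0<h\le c_0(1+M)^{-2}$, we have $\eta\le\frac14$ and
\[
\|V_\tau-V_\tau(h,0)\|_{A_h(\Omega_h)}\le CMe^{CM^2}\qquad\text{for all }\tau\ge0.
\]
\end{lemma}

\begin{proof}
Let $\delta=c_1/(1+M)$. The constants $c_0\le c_1\le\frac14$ will be chosen below. Then $h\le\delta$. Since $hL\le\sqrt h$, we also have $\eta\le C_1\sqrt{c_0}\,M/(1+M)$, which is at most $\frac14$ for small $c_0$. Take $\lambda$ and $\psi_a$ from Lemma \ref{lemma partition} and fix $a\in\operatorname{supp}\lambda$. Unmarked norms are those of $A_h(\Omega_h)$.

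\emph{Step 1. Translates of the short time solution.} For $y\in\R^d$, Lemma \ref{lemma short} applied to $u_0(\cdot+y)$ shows that
\[
e_y(r,x):=U(r,x+y)-u_0^\flat(x+y)\qquad\text{satisfies}\qquad\|e_y\|\le2\eta.
\]
For $\beta\in\R$, consider the function of one variable
\[
f_\beta(z)=\frac{\sigma^\flat(\beta+\delta z)-\sigma^\flat(\beta)}{\delta\,(1+z^2)}.
\]
The bounds on $H$ give $|f_\beta^{(j)}(z)|\le C(\delta/h)^{\max\{j-1,0\}}(1+|z|)^{-1}$ for $0\le j\le5$. By \ref{A 1d}, $\|f_\beta\|_{A_{h/\delta}(\R)}\le C_2$ for an absolute constant $C_2$. Set
\[
g_{\omega,y}(x)=M\delta\,\epsilon(\omega)\,f_{w\cdot(a+y)+b}\big(w\cdot(x-a)/\delta\big).
\]
Then $\|g_{\omega,y}\|\le C_2M\delta$ by \ref{A affine}, and
\begin{equation}\label{eq translate}
U(r,x+y)=u_0^\flat(a+y)+e_y(r,x)+\int g_{\omega,y}(x)\,q_{w,a}(x)\d\rho(\omega).
\end{equation}

\emph{Step 2. Averaging.} With $Y=\sqrt\tau Z$, the semigroup property of the heat equation reads $e^{-V_\tau(r,x)}=\E e^{-U(r,x+Y)}$. Put $\phi(a)=-\log\E e^{-u_0^\flat(a+Y)}$. This is a $CM$-Lipschitz function of $a$. Let $\E_a$ denote expectation with respect to the probability density $e^{\phi(a)-u_0^\flat(a+Y)}$. We insert \eqref{eq translate} and expand the exponential of the integral. This gives
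\[
V_\tau=\phi(a)-\log(1+G),\qquad G=\sum_{n\ge0}\int G_n\prod_{i=1}^nq_{w_i,a}\d\rho^{\otimes n},
\]
where
\[
G_0=\E_a\big[e^{-e_Y}\big]-1,\qquad G_n=\frac{(-1)^n}{n!}\,\E_a\Big[e^{-e_Y}\prod_{i=1}^ng_{\omega_i,Y}\Big]\quad(n\ge1).
\]
Uniformly in the $\omega_i$, we have $\|G_0\|\le e^{2\eta}-1$ and $\|G_n\|\le e^{2\eta}(C_2M\delta)^n/n!$. In particular, the series converges absolutely at every point, and
\[
\sum_{n\ge0}K^n\sup_{\omega_1,\dots,\omega_n}\|G_n\|\le\vartheta:=\exp(2\eta+KC_2M\delta)-1.
\]
We choose $c_1$ and then $c_0$ so small that $2\eta+KC_2M\delta\le\frac{M}{4(1+M)}$. Then $\vartheta\le\min\{\frac12,M\}$.

\emph{Step 3. The logarithm.} For $j\ge1$,
\[
G^j=\sum_{n_1,\dots,n_j\ge0}\int G_{n_1}\cdots G_{n_j}\prod_{i=1}^{n_1+\dots+n_j}q_{w_i,a}\d\rho^{\otimes(n_1+\dots+n_j)},
\]
where each factor $G_{n_l}$ depends on its own block of parameters. We multiply by $\psi_a$ and apply \eqref{eq partition} once in each term to obtain
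\[
\|\psi_aG^j\|\le e^{C/\delta^2}\vartheta^j.
\]
Taking $j$-th roots shows that $|G|\le\frac12$ wherever $\psi_a\ne0$. The logarithmic series is therefore valid there, and $\|\psi_a\log(1+G)\|\le2\vartheta e^{C/\delta^2}$. Since $|\phi(a)-\phi(0)|\le CM$ and $\|\psi_a\|\le e^{C/\delta^2}$, it follows that
\[
\big\|\psi_a\,(V_\tau-\phi(0))\big\|\le CMe^{C/\delta^2}.
\]
Integrating with respect to $\lambda$ gives $\|V_\tau-\phi(0)\|\le CMe^{C/\delta^2}\le CMe^{CM^2}$. Replacing $\phi(0)$ by $V_\tau(h,0)$ at most doubles the norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem main}]
Let $h=c_0(1+M)^{-2}$ and $h_j=2^{-j}h$, and write $[\cdot]$ for the seminorm on $[0,S]\times B_1$. Put $\chi_<(s)=\sum_{j\ge0}\chi(s/h_j)$ for $s>0$ and $\chi_<(0)=1$. This function is smooth, equals $1$ on $[0,2h]$ and vanishes on $[4h,\infty)$. We estimate the four terms in
\[
U=U_1+\chi_<\big(U_3-\tfrac12U_2\big)+(1-\chi_<)U-(1-\chi_<)U_1.
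\]

\emph{First term.} As for the heat equation in \cite{EW}, $U_1$ is a superposition of the neurons $\sigma(w\cdot x+\zeta s+b)$. Hence $[U_1]\le M\,\E\sqrt{1+\zeta^2}\le\sqrt2M$.

\emph{Second term.} We have $\|\chi(\cdot/h_j)\|_{A_{h_j}(\R)}\le C$. By Lemma \ref{lemma short}, the norm of $\chi(s/h_j)U_3$ in $A_{h_j}([0,S]\times B_1)$ is at most $CM^3h_j^3\log^3(1/h_j)$. By \ref{A barron} and Lemma \ref{lemma variance},
\[
\big[\chi_<(U_3-\tfrac12U_2)\big]\le C(1+S)(M^2+M^3)\sum_{j\ge0}h_j\log^3(1/h_j)\le C(1+S)(M^2+M^3).
\]

\emph{Third term.} Fix $\tilde\chi\in C_c^\infty((2,4))$ with $\sum_{k\in\mathbb Z}\tilde\chi(\cdot-k)=1$. For integers $0\le k\le S^2/h^2$ and $s>0$, let
\[
\chi_k(s)=\big(1-\chi_<(s)\big)\,\tilde\chi(s^2/h^2-k),
\]
and let $\chi_k=0$ for $s\le0$. These functions are supported in $(0,S+1)$ and sum to $1-\chi_<$ on $[0,S]$. On the support of $\chi_k$,
\[
r_k(s):=\sqrt{s^2-kh^2}\in[h,2h]\qquad\text{and}\qquad U(s,x)=V_{kh^2}(r_k(s),x).
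\]
There, the derivatives of $\chi_k$ and $r_k$ up to order four are bounded by $Q^C$, where $Q=(1+S)/h\ge4$.

For a frequency $(\xi_0,\xi)\in\R^{1+d}$, the function $\chi_k(s)e^{i(\xi_0r_k(s)+\xi\cdot x)}$ depends only on $s$ and on one coordinate of $x$, after a rotation. We multiply by fixed cutoff functions in this coordinate and in a dummy third variable, and apply \ref{B radon} and \ref{B affine}. This shows that the real and imaginary parts have seminorm at most $Q^C(1+h|(\xi_0,\xi)|)^4$. Consequently $[\chi_kU]\le Q^C\|V_{kh^2}\|_{A_h(\Omega_h)}$.

It remains to bound the constant $V_{kh^2}(h,0)$. Since $|u_0(sZ)|\le Ms\int|w\cdot Z|\d\rho$, Jensen's inequality gives
\[
|U(s,0)|\le\log\E e^{Ms|\zeta|}\le Ms+M^2s^2/2.
\]
Using Lemma \ref{lemma long} and summing over $k$, we obtain
\begin{equation}\label{eq third}
[(1-\chi_<)U]\le Q^CMe^{CM^2}.
\end{equation}

\emph{Fourth term.} For $0<\theta\le1$, let $U^\theta$ be the solution with data $\theta u_0$. Lemma \ref{lemma long} applies to these data with the same $h$. So \eqref{eq third} holds for $U^\theta$, with $\theta M$ in place of $M$ and the same $Q$ and $\chi_<$. As $\theta\to0$, we have $U^\theta/\theta\to U_1$ pointwise. Hence $[(1-\chi_<)U_1]\le Q^CM$.

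Fixed powers of $1+M$ are absorbed by $Ce^{CM^2}$, and \eqref{eq space time} follows. For $s\le h$, the estimate \eqref{eq fixed time} follows by restriction from \eqref{eq space time} with $S=1$. For $s\ge h$ we have $U(s,\cdot)=V_{s^2-h^2}(h,\cdot)$, and it follows from Lemma \ref{lemma long} and \ref{A barron}.
\end{proof}

We return to general $\nu$ and $R$. The usual sampling argument turns the theorem into an approximation result.

\begin{corollary}
Let $\mathcal K$ be the right hand side of \eqref{eq space time}. For every $n\ge1$, there is a ReLU network $f_n$ with one hidden layer of $n$ neurons and an output bias such that
\[
\sup_{0\le t\le S^2/(2\nu)}\;\sup_{|x|\le R}\big|u(t,x)-f_n(\sqrt{2\nu t},x)\big|\le\frac{C\,\mathcal K\,(R+S)}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Represent $U$ as in \eqref{eq barron} with $\|\mu\|\le2\mathcal K$, and sample $n$ neurons independently from $|\mu|/\|\mu\|$. The maps $y\mapsto\pm(\sigma(y+b)-\sigma(b))$ are $1$-Lipschitz and vanish at $0$. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, the expected uniform error is at most $4\|\mu\|(R+S)\,\E|\frac1n\sum_i\varepsilon_iw_i|$, where the $\varepsilon_i$ are independent random signs. The last expectation is at most $n^{-1/2}$.
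\end{proof}

\section{On the influence of the domain}\label{section domain}

\subsection{A counterexample on the cube}

The cube $[-1,1]^d$ lies in a ball of radius $\sqrt d$, where the bound \eqref{eq fixed time} is exponential in $d$. This growth does occur, even for smooth and bounded data.

\begin{theorem}\label{theorem cube}
Let $\nu=1$. There are absolute constants $C_*$ and $d_0$ such that, for every $d\ge d_0$, there is a smooth function $u_0$ on $\R^d$ with $\|u_0\|_{L^\infty}+\|u_0\|_\B\le C_*$ for which
\[
[u(\tfrac12,\cdot)]_{\B(X)}\ge2^{d/4},\qquad X=\{0\}\times\{-1,0,1\}^{d-1}.
\]
In particular, the same lower bound holds on $[-1,1]^d$, on $B_{\sqrt d}$ and on $\R^d$.
\end{theorem}

We construct a one-parameter family of data. A superposition of their solutions, with moderate coefficients, is a function which is almost orthogonal to every neuron.

\begin{proof}
Write $d=m+1$ and $x=(x_0,\dots,x_m)$. For $x\in X$, let $k(x)$ be the number of non-zero coordinates. Let $\theta(y)=e^{-y^2}$ and
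\[
\gamma=\E\theta(\zeta)-\E\theta(1+\zeta)=3^{-1/2}(1-e^{-1/3})>0.
\]
Fix a Schwartz function $\varphi$ on $\R$ with $\varphi(0)=1$ whose Fourier transform $\hat\varphi(\tau)=\int\varphi(z)e^{-i\tau z}\d z$ is supported in $[-1,1]$. Fix $a>0$ such that $\sum_{j\ge1}\sup_{|z|\ge ja}|\varphi(z)|\le\frac14$, and put $\kappa=200a/\gamma$. A further absolute constant $\Lambda$ is chosen in Step 2. We assume throughout that $m$ is large.

\emph{Step 1. The data.} For $\beta\in\R$, let
\[
u_0^\beta(x)=-\log\frac{e^{\Lambda\theta(x_0)}+e^\beta e^{-\Lambda\theta(x_0)}}{1+e^\beta}-\frac\kappa m\sum_{j=1}^m\theta(x_0)\theta(x_j).
\]
The first term is a smooth function of $\big((1+e^\beta)^{-1},\theta(x_0)\big)\in[0,1]^2$ which vanishes when the second argument is zero. As $\beta$ varies, it therefore stays in a bounded set of Schwartz functions of $x_0$, and \eqref{eq 1d} bounds its Barron norm. The second term is $-\kappa$ times an average of two-dimensional Gaussians, whose Barron norm is finite by \ref{B radon}. Thus $\|u_0^\beta\|_{L^\infty}+\|u_0^\beta\|_\B\le C_*$, uniformly in $\beta$ and $m$.

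Let $v^\beta$ be the corresponding solution at $t=\frac12$, and let $\operatorname{sp}(z)=\log(1+e^z)$. By \eqref{eq cole hopf} and the evenness of $\theta$, for $x\in X$ with $k(x)=k$ we have
\begin{equation}\label{eq softplus}
v^\beta(x)=\operatorname{sp}(\beta)-\log F_+(k)-\operatorname{sp}(\beta+z_k),\qquad z_k=\log\frac{F_-(k)}{F_+(k)}.
\end{equation}
Here, with $\Theta=\theta(Z_0)$,
\[
F_\pm(k)=\E\big[e^{\pm\Lambda\Theta}\,p_0(\Theta)^{m-k}\,p_1(\Theta)^k\big],\qquad p_j(y)=\E\exp\Big(\frac{\kappa y}m\,\theta(j+\zeta)\Big).
\]

\emph{Step 2. The points $z_k$ are separated.} Let $\E_{\pm,k}$ be the expectation under the probability density proportional to the integrand of $F_\pm(k)$. The factor $p_0^{m-k}p_1^k$ lies between $1$ and $e^\kappa$, and the law of $\Theta$ has support $[0,1]$. So we can choose $\Lambda$, depending only on $\kappa$, such that
\[
\E_{+,k}\Theta\ge\tfrac34\qquad\text{and}\qquad\E_{-,k}\Theta\le\tfrac14\qquad\text{for all }m\text{ and }0\le k\le m.
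\]
Uniformly for $y\in[0,1]$, we have $p_1(y)/p_0(y)=1-\kappa\gamma y/m+O(m^{-2})$. Therefore
\[
\log\frac{F_\pm(k+1)}{F_\pm(k)}=\log\E_{\pm,k}\frac{p_1(\Theta)}{p_0(\Theta)}=-\frac{\kappa\gamma}m\,\E_{\pm,k}\Theta+O(m^{-2}).
\]
It follows that $z_{k+1}-z_k\ge\frac{\kappa\gamma}{4m}=\frac aW$ for $0\le k<m$, where $W=m/50$.

\emph{Step 3. Superposition.} By the choice of $a$, the matrix $\big(\varphi(W(z_k-z_l))\big)_{0\le k,l\le m}$ differs from the identity by at most $\frac12$ in the $\ell^\infty$ operator norm. Hence there are complex numbers $b_l$ with $|b_l|\le2$ and
\[
\sum_{l=0}^mb_l\,\varphi\big(W(z_k-z_l)\big)=(-i)^k,\qquad0\le k\le m.
\]
The logistic density $\operatorname{sp}''$ has Fourier transform $\pi\tau/\sinh(\pi\tau)$. Define a Schwartz function $G$ by
\[
\hat G(\tau)=W^{-1}\hat\varphi(\tau/W)\,\frac{\sinh\pi\tau}{\pi\tau}.
\]
Then $G''*\operatorname{sp}=G*\operatorname{sp}''=\varphi(W\cdot)$ and $\|G''\|_{L^1}\le C\|\tau^2\hat G\|_{H^1}\le CW^2e^{\pi W}$. The function $g(\beta)=\sum_lb_l\,G''(-\beta-z_l)$ therefore satisfies
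\[
\int g\d\beta=0,\qquad\int g(\beta)\operatorname{sp}(\beta+z_k)\d\beta=(-i)^k,\qquad\|g\|_{L^1}\le Cm^3e^{\pi m/50}.
\]
With \eqref{eq softplus}, we obtain
\begin{equation}\label{eq superposition}
\int g(\beta)\big(v^\beta(x)-v^\beta(0)\big)\d\beta=1-(-i)^{k(x)}\qquad\text{for }x\in X.
\end{equation}

\emph{Step 4. Correlation with neurons.} Choose $x\in X$ at random, with $x_1,\dots,x_m$ independent and equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $\mathcal Lf=\E[i^{k(x)}f(x)]$. For every $\xi\in\R^d$,
\[
\big|\mathcal L\,e^{i\xi\cdot x}\big|=\prod_{j=1}^m\frac{|1+i\cos\xi_j|}2\le2^{-m/2}.
\]
On $[-\sqrt m,\sqrt m]$, the function $\sigma(\cdot+b)-\sigma(b)$ agrees with the Fourier transform of a measure of mass at most $C\sqrt m$. To see this, rescale to $[-1,1]$, cut off, and use $\|\hat f\|_{L^1}\le C\|f\|_{H^1}$. Thus
\[
|\mathcal L(f-f(0))|\le C\sqrt m\,2^{-m/2}\,[f]_{\B(X)}.
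\]
Applying $\mathcal L$ to \eqref{eq superposition} gives
\[
1-2^{-m/2}\le Cm^{7/2}\,e^{\pi m/50}\,2^{-m/2}\,\sup_\beta\,[v^\beta]_{\B(X)}.
\]
Since $\pi/50<(\log2)/4$, the supremum exceeds $2^{d/4}$ for large $m$.
\end{proof}

\subsection{The size of the constant}

After rescaling, the counterexample matches Theorem \ref{theorem main}.

\begin{corollary}\label{corollary sharp}
There are absolute constants $c,C,N_0>0$ such that, whenever $MR/\nu\ge N_0$,
\[
\exp\left(c\,\frac{M^2R^2}{\nu^2}\right)\le\sup_{d\ge1}\;\sup_{[u_0]_{\B(\R^d)}\le M}\;\sup_{t\ge0}\;\frac{[u(t,\cdot)]_{\B(B_R)}}M\le\exp\left(C\,\frac{M^2R^2}{\nu^2}\right).
\]
The same holds with $[U]_{\B([0,R]\times B_R)}$ in place of $\sup_t[u(t,\cdot)]_{\B(B_R)}$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{theorem main}. For the lower bounds, let $\alpha=M/(\nu C_*)$ and $d=\lfloor\alpha^2R^2\rfloor$. If $N_0$ is large, then $d\ge d_0$. Let $v$ be the solution from Theorem \ref{theorem cube} in this dimension. Then $u(t,x)=\nu\,v(\nu\alpha^2t,\alpha x)$ solves \eqref{eq HJ}, and its initial condition has seminorm at most $\nu\alpha C_*=M$. At time $t=1/(2\nu\alpha^2)$,
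\[
[u(t,\cdot)]_{\B(B_R)}=\nu\alpha\,[v(\tfrac12,\cdot)]_{\B(B_{\alpha R})}\ge\frac M{C_*}\,2^{d/4}.
\]
This time corresponds to $s=1/\alpha\le R$, so the bound also applies to the space-time seminorm.
\end{proof}

\subsection{One hidden layer or three}

For equation \eqref{eq HJ}, the answer to the question of \cite{EW} depends on the domain. On a ball of fixed radius, the solution has the same depth as the data, and its Barron seminorm is bounded independently of the dimension. On the cube, the solution is still a Barron function, but its seminorm may be exponentially large. The data of Theorem \ref{theorem cube} are uniformly bounded, so by \cite[Section 2.4]{EW} their solutions have uniformly bounded norm in $\W^3$. Thus a dimension-independent estimate on the whole space does require more than one hidden layer.

\begin{remark}
We do not know whether two hidden layers suffice on the whole space. Also, the lower bound in Corollary \ref{corollary sharp} is attained at times of order $\nu/M^2$. It does not determine the growth of the seminorm as $\nu\to0$ at a fixed positive time.
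\end{remark}

\appendix
\section{Proofs}

In both proofs, we write $y_i=w_i\cdot x+b_i$ and $\zeta_i=w_i\cdot Z$ for given parameters $\omega_i=(w_i,b_i)$.

\begin{proof}[Proof of Lemma \ref{lemma moments}]
We have
\[
D^n=M^n\int\prod_{i=1}^n\epsilon(\omega_i)\big(\sigma^\sharp(y_i+s\zeta_i)+p_i\big)\d\rho^{\otimes n},
\]
where
\[
p_i=\sigma^\flat(y_i+s\zeta_i)-\sigma^\flat(y_i)=s\zeta_i\int_0^1H(y_i+\theta s\zeta_i)\d\theta.
\]
Fix $\omega_1,\dots,\omega_n$ and expand the product into $2^n$ terms. For $J\subseteq\{1,\dots,n\}$, let $p_J=\prod_{i\in J}p_i$. By \eqref{eq split}, the term containing $p_J$ is a superposition of functions $e^{i\xi\cdot(x+sZ)}p_J$ with $\xi\in\R^d$. The superposition measure does not depend on $(s,x,Z)$ and has mass at most $h^{n-|J|}$. As $L\ge1$, it suffices to prove
\begin{equation}\label{eq atom}
\big\|\E\big[e^{i\xi\cdot(x+sZ)}p_J\big]\big\|_{A_h(\Omega_h)}\le C^n\,n!\,(hL)^{|J|}\qquad\text{for all }\xi\in\R^d.
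\end{equation}

Write $\xi=|\xi|e$ with $|e|=1$. Let $\zeta_0=e\cdot Z$, and let $\partial$ denote the derivative with respect to $Z$ in direction $e$. For fixed $Z$, put $N=1+\max_{0\le i\le n}|\zeta_i|$ and let $\|\cdot\|_*$ be the norm of $A_{h/N}(\Omega_h)$. Then $\|\cdot\|_{A_h(\Omega_h)}\le N^4\|\cdot\|_*$. By the definition of the norm, \ref{A affine} and \ref{A 1d},
\[
\|e^{i\xi\cdot(x+sZ)}\|_*\le(1+h|\xi|)^4,\qquad\|s\|_*\le Ch,\qquad\|s^{-4}\|_*\le Ch^{-4},\qquad\|w_i\cdot x\|_*\le C.
\]

Let $\ell=y_i+\theta s\zeta_i$ with $\theta\in[0,1]$. This is an affine function of $(s,x)$ with gradient of length at most $N$. Hence $\|e^{i\tau\ell}\|_*\le16$ for $|\tau|\le1/h$, and also $\|\ell-b_i\|_*\le CN$. In the formula \eqref{eq split} for $H(\ell)$, the range $1\le\tau\le1/h$ thus contributes at most $CL$ to the norm. The range $0\le\tau\le1$ contributes at most $CN$, because
\[
\int_0^1\frac{\sin\tau\ell}\tau\d\tau=\int_0^1\frac{\sin\tau b_i}\tau\d\tau+(\ell-b_i)\int_0^1\!\!\int_0^1\cos\big(\tau b_i+\tau\theta'(\ell-b_i)\big)\d\theta'\d\tau
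\]
and the first term on the right is bounded uniformly in $b_i$. So $\|H(\ell)\|_*\le CNL$. Differentiating \eqref{eq split} gives $\|H^{(j)}(\ell)\|_*\le Ch^{-j}$ for $j=1,2,3$.

Since $\partial^jp_i=(s\,w_i\cdot e)^jH^{(j-1)}(y_i+s\zeta_i)$ for $j\ge1$, we conclude that $\|\partial^jp_i\|_*\le ChLN^2$ for $0\le j\le4$. By the Leibniz rule,
\[
\|\partial^jp_J\|_*\le n^4(ChLN^2)^{|J|},\qquad0\le j\le4.
\]
If $h|\xi|\le1$, we apply these bounds directly. If $h|\xi|>1$, we first integrate by parts four times against the Gaussian density:
\[
\E\big[e^{i\xi\cdot(x+sZ)}p_J\big]=(s|\xi|)^{-4}\,\E\big[e^{i\xi\cdot(x+sZ)}(\zeta_0-\partial)^4p_J\big].
\]
The prefactor compensates the weight $(1+h|\xi|)^4$, and $(\zeta_0-\partial)^4$ is a combination of $\partial^0,\dots,\partial^4$ with coefficients bounded by $CN^4$. In both cases, the left hand side of \eqref{eq atom} is at most
\[
Cn^4\,(ChL)^{|J|}\,\E N^{2n+8}.
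\]
Each $\zeta_i$ is a standard Gaussian, so $\E N^{2n+8}\le(n+1)\,\E(1+|\zeta|)^{2n+8}\le C^nn!$. This proves \eqref{eq atom}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma variance}]
By bilinearity, it suffices to prove the bound $ChL^2$ with $U_2$ replaced by the covariance of $\sigma(y_1+s\zeta_1)$ and $\sigma(y_2+s\zeta_2)$.

Price's formula \cite{Price} states that for Lipschitz functions $f,g$ and standard Gaussians $\zeta_1,\zeta_2$ which are jointly normal with correlation $r$, the derivative of $\E[f(\zeta_1)g(\zeta_2)]$ in $r\in(-1,1)$ is $\E[f'(\zeta_1)g'(\zeta_2)]$. Such a pair is obtained by adding independent Gaussians of variance $1-|r|$ to $\sqrt{|r|}\,\zeta$ and $\operatorname{sgn}(r)\sqrt{|r|}\,\zeta$. With $\Phi$ the standard normal distribution function, the covariance therefore equals
\begin{equation}\label{eq price}
s^2\int_0^{w_1\cdot w_2}\E\big[\Phi(\ell_1/s)\,\Phi(\ell_2/s)\big]\d r,
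\end{equation}
where
\[
\ell_1=\frac{y_1+s\sqrt{|r|}\,\zeta}{\sqrt{1-|r|}},\qquad\ell_2=\frac{y_2+\operatorname{sgn}(r)\,s\sqrt{|r|}\,\zeta}{\sqrt{1-|r|}}.
\]
For fixed $r$ and $\zeta$, these are affine functions of $(s,x)$ whose gradients have length at most $N=(1+|\zeta|)/\sqrt{1-|r|}$.

Let $J=\lceil\log_2(N/h)\rceil$ and $\tau=s/h$. The function $\Psi(y)=\Phi(y)-\Phi(y/2)$ is a Schwartz function. Fix $\chi_*\in C_c^\infty(\R)$ with $\chi_*=1$ on $[-2,2]$. For $\ell\in\{\ell_1,\ell_2\}$, we have on $\Omega_h$ the telescoping sum
\[
\Phi(\ell/s)=\sum_{j=0}^{J-1}\Psi(z_j/\tau)+\chi_*(z_J)\,\Phi\big((\beta+z_J)/\tau\big),
\]
where
\[
z_j=\frac{\ell}{2^jh}\quad(j<J),\qquad\beta=\frac{\ell(0,0)}{2^Jh},\qquad z_J=\frac{\ell}{2^Jh}-\beta.
\]
The cutoff may be inserted because $|z_J|\le|(s,x)|\le2$ on $\Omega_h$. Regard each summand as a function of $(\tau,z)\in[1,4]\times\R$. It is smooth and rapidly decreasing in $z$, and its derivatives of order at most four are bounded by $C(1+|z|)^{-2}$. This is uniform in $\beta$, since the derivatives of $\Phi$ decay faster than any power.

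It follows that on $[0,S]\times B_1$, the function $\chi(\tau)\tau^2\,\Phi(\ell_1/s)\Phi(\ell_2/s)$ is a sum of $(J+1)^2$ terms $G\circ T$. In each term, $G$ is a Schwartz function on $\R^3$ with $\|\Delta^2G\|_{L^1}\le C$, and $T$ is affine with $\|T\|\le\sqrt3\,N/h$. By \ref{B affine} and \ref{B radon},
\[
\big[\chi(s/h)\,s^2\,\Phi(\ell_1/s)\Phi(\ell_2/s)\big]_{\B([0,S]\times B_1)}\le Ch^2\,\frac Nh\,(J+1)^2\le ChL^2\,N(1+\log N)^2.
\]
Since $\int_{-1}^1\E\big[N(1+\log N)^2\big]\d r<\infty$, the lemma follows from \eqref{eq price}.
\end{proof}

\end{document}
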